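# Hierarchical Strength in Large Boolean Algebras of Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information Attribution divides the mutual information between $n$ inputs and a target by the hierarchical value. The coefficients of this value, called hierarchical strengths, are ratios of numbers of linear extensions of a boolean algebra, and they change when irrelevant inputs are added. We find their asymptotics as $n\to\infty$ in two settings. In every fixed coalition, the strength of a maximal player is asymptotic to an explicit positive constant times $n^{-E}$, where $E$ is the total amount by which the other members outrank that player. For coalitions generated by two incomparable players of consecutive ranks, we obtain an asymptotic formula which is uniform over all ranks and all such pairs. It follows that the largest strength of an outranked player, over all coalitions, is $(2\ln 2-1+o(1))/n$.

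## 1. Introduction

Values of coalitional games are a common tool for measuring how much a variable contributes to a prediction. In methods such as SAGE [7], the players are the input variables and the contributions are Shapley values. These can be hard to compute, but their coefficients are simple: every Harsanyi dividend is split equally. In particular, an input unrelated to everything else does not affect the contributions of the others.

Ay, Polani and Virgo [2] proposed Information Attribution, in which the players are *sets* of inputs and the Shapley value is replaced by the hierarchical value of Faigle and Kern [9]. Kroupa, Vannucci and Votroubek [12] studied this value as one of the sharing values, alongside rules which split each dividend among the maximal players equally or in proportion to rank. Those two rules are explicit. The hierarchical shares, by contrast, are defined by counting the linear extensions of a boolean algebra with $2^n$ elements. This suggests the following question.

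> What share of a dividend does the hierarchical value give to each player when the number of inputs is large?

We fix the notation in Section 1.1 and recall the hierarchical value in Section 1.2. Section 1.3 explains why the question matters even if only a few inputs are relevant. The results are summarized in Section 1.4.

### 1.1. The assumptions

The *players* are the subsets of $V=\{1,\dots,n\}$. They form the boolean algebra $P=P_n$, and the *rank* of a player $A$ is $|A|$. We write $A\lessdot B$ if $A\subset B$ and $|B|=|A|+1$. A *coalition* is a down-set $S\subseteq P$, and $S^*$ is the set of its maximal players. The down-set generated by $A$ and $B$ is $\langle A,B\rangle$. We abbreviate $\{1,2\}$ to $12$, and so on.

A *game* is a real function $v$ on coalitions with $v(\emptyset)=0$. Its *Harsanyi dividends* $\hat v(S)$ are defined by $v=\sum_{S\ne\emptyset}\hat v(S)u_S$, where $u_S(T)=\mathbf 1\{S\subseteq T\}$. We put
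$$N_k=\binom nk,\qquad M_k=N_0+\dots+N_k,\qquad M=2^n,\qquad w_k=\frac{N_k}{k+1}=\frac{N_{k+1}}{n-k},$$
and $x_+=\max(x,0)$. The letter $K$ denotes a positive constant which may change from line to line.

### 1.2. Hierarchical value, briefly

Let $\mathcal L(P)$ be the set of linear extensions $f\colon P\to\{1,\dots,M\}$. The *hierarchical strength* of $A\in S^*$ is
$$h^n_S(A)=\frac{|\{f\in\mathcal L(P_n)\mid f(C)\le f(A)\text{ for all }C\in S\}|}{|\mathcal L(P_n)|},$$
and the *hierarchical value* is
$$\psi^n_A(v)=\sum_{S:\,A\in S^*}h^n_S(A)\,\hat v(S).\tag{1}$$
Equivalently, $\psi^n_A(v)$ is the mean marginal contribution of $A$ in a uniformly random linear extension [9]. Information Attribution applies $\psi^n$ to a game $v_p$ determined by the joint distribution $p$ of the inputs and the target; see Appendix A.

### 1.3. Irrelevant inputs

Let $v$ be a game on $P_m$. For $n\ge m$, its *lift* to $P_n$ is $v^n(S)=v(S\cap P_m)$. Adding $n-m$ irrelevant inputs replaces $v_p$ by its lift (Appendix A). The lift of $u_S$ is $u_S$, so $v^n$ has the same nonzero dividends as $v$. The shares in (1), however, depend on $n$.

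For example, let $X_1,X_2$ be independent fair bits and let $Y=X_3=X_1\oplus X_2$. Information Attribution gives $1/12$ of a bit to the player $12$. We will show that it gives $(2\ln2-1+o(1))/n$ bits when $n-3$ irrelevant inputs are present.

### 1.4. Outline and methodology

The main results are proved in Section 3.

- For every *fixed* coalition $S$ and every $A\in S^*$, the strength $h^n_S(A)$ is asymptotic to an explicit positive multiple of $n^{-E}$, where $E=\sum_{C\in S}(|C|-|A|)_+$ (Proposition 1). For fixed $m$, a similar formula gives the probability of every ranking induced on $P_m$ (Proposition 2).
- For incomparable players $A,B$ of ranks $k$ and $k+1$, uniformly in $k$, $A$ and $B$,
$$h^n_{\langle A,B\rangle}(A)\sim\frac1{(k+1)(n-k)}\sum_{j\ge1}\frac1{(j+1/d)(j+2/d)},\qquad d=\min(k+1,n-k)$$
(Proposition 3). This gives an asymptotically sharp bound on the strength of outranked players in all coalitions (Proposition 4).

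The closest earlier work consists of the estimates of $|\mathcal L(P)|$ by Sha and Kleitman [16] and by Brightwell and Tetali [5]. The latter determines this number up to a factor $\exp O(2^n\ln n/n)$, which is too coarse to evaluate ratios such as $h^n_S(A)$. We know of no earlier asymptotic formula for the strength of an outranked player.

Our method does not count linear extensions. In Section 2 we give each player a continuous arrival time. An exact identity expresses the laws of these times through one log-concave random variable for each pair of consecutive ranks. Moreover, the covariances between arrival events are nonnegative and their total is known, so symmetry forces most of them to be small. These two facts lead to a differential equation for the limit law. In Section 3, log-concavity carries the limit over to rare events. Section 4 lists the cases which remain open.

## 2. Arrival Times in the Boolean Algebra of Players

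### 2.1. Order polytope

For $Q\subseteq P$, let $\mathcal O(Q)$ be the polytope of order-preserving maps $Q\to[0,M]$. Let $\omega=(\omega_A)_{A\in P}$ be a uniformly random point of $\mathcal O(P)$. We use four standard facts.

**(a)** We have $\operatorname{vol}\mathcal O(Q)=M^{|Q|}|\mathcal L(Q)|/|Q|!$. The ranking induced by $\omega$ is uniform on $\mathcal L(P)$. The sorted coordinates of $\omega$ are distributed as $M$ sorted independent uniform points of $[0,M]$ [19].

**(b)** Bounded increasing functions of $\omega$ are nonnegatively correlated. This is the continuous FKG inequality [11], which applies because $\mathcal O(P)$ is closed under coordinatewise minima and maxima.

**(c)** Marginals of log-concave functions are log-concave [15].

**(d)** If $T$ has a log-concave density and $\sigma=\mathbb E|T-\mathbb ET|$, then $\Pr(T\le\mathbb ET)\ge1/e$ [13, Lemma 5.4]. Moreover, $\Pr(|T-\mathbb ET|>r\sigma)\le Ke^{-r/K}$ for all $r\ge0$, with an absolute constant $K$ [4].

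The law of $\omega$ is invariant under permutations of $V$ and under the *duality* $\omega_A\mapsto M-\omega_{V\setminus A}$. Define
$$F_{|A|}(t)=\Pr(\omega_A\le t),\qquad \chi(A,s;B,t)=\operatorname{Cov}(\mathbf 1\{\omega_A\le s\},\mathbf 1\{\omega_B\le t\}).$$
The number of images of $B$ under the permutations preserving $A$ is
$$\operatorname{orb}(A,B)=\binom{|A|}{|A\setminus B|}\binom{n-|A|}{|B\setminus A|}.$$

The second part of the next lemma is a standard consequence of (b); see Newman [14].

**Lemma 1.**

1. *For all players $A,B$, all $s\ge0$ and all $t$,*
$$0\le\chi(A,s;B,t)\le\frac{s}{N_{|A|}\operatorname{orb}(A,B)}.$$
2. *Let $I=(I_i)$ and $I'=(I'_j)$ be finite families of indicators of the form $\mathbf 1\{\omega_C\le r\}$, and let $H,H'$ be increasing $\{0,1\}$-valued functions. Then*
$$0\le\operatorname{Cov}(H(I),H'(I'))\le\sum_{i,j}\operatorname{Cov}(I_i,I'_j).$$
*In particular, $0\le\mathbb E\prod_iI_i-\prod_i\mathbb EI_i\le\sum_{i<j}\operatorname{Cov}(I_i,I_j)$.*

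*Proof.* 1. Let $Z_s$ be the number of coordinates of $\omega$ which are at most $s$. By (a), $\operatorname{Cov}(Z_s,Z_t)\le s$. This covariance is the sum of $\chi(C,s;D,t)$ over all pairs $(C,D)$. All terms are nonnegative by (b). By symmetry, at least $N_{|A|}\operatorname{orb}(A,B)$ of them equal $\chi(A,s;B,t)$.

2. The functions $\sum_iI_i-H(I)$ and $\sum_jI'_j-H'(I')$ are increasing in the indicators. By (b), replacing $H(I)$ by $\sum_iI_i$, and then $H'(I')$ by $\sum_jI'_j$, cannot decrease the covariance. The last assertion follows by induction on the number of indicators. ∎

We will also need the bounds
$$M_k\le2\sqrt k\,N_k\quad(1\le k\le n/2),\qquad M_k\le2N_k\quad(k\le n/3).\tag{2}$$
For the first, $M_k/N_k$ decreases with $n$, and at $n=2k$ it is at most $4^k/\binom{2k}k\le2\sqrt k$. The second follows by comparison with a geometric series.

### 2.2. Interfaces between ranks

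For a player $A$, put
$$\ell_A=\max_{C\lessdot A}\omega_C,\qquad u_A=\min_{C\gtrdot A}\omega_C,$$
with $\ell_\emptyset=0$ and $u_V=M$. Given the other coordinates, $\omega_A$ is uniform on $[\ell_A,u_A]$. Let $\Pr_A$ and $\mathbb E_A$ refer to the uniform distribution on $\mathcal O(P\setminus\{A\})$. The volume identity in the following proof is a case of the recurrence of Edelman, Hibi and Stanley [8]. We need a version for distributions.

**Lemma 2.** *There are random variables $T_0,\dots,T_{n-1}$ with log-concave densities such that, with $T_{-1}=0$ and $T_n=M$, the following hold for every player $A$ of rank $k$.*

1. *Under $\Pr_A$, the variables $\ell_A$ and $u_A$ have the laws of $T_{k-1}$ and $T_k$, respectively.*
2. *The law of $(\omega_C)_{C\ne A}$ has density $(u_A-\ell_A)/N_k$ with respect to $\Pr_A$.*
3. *We have $\mathbb ET_k=M_k$ and, for all real $t$,*
$$N_kF_k(t)=\mathbb E(t-T_{k-1})_+-\mathbb E(t-T_k)_+,\tag{3}$$
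$$N_k(1-F_k(t))=\mathbb E(T_k-t)_+-\mathbb E(T_{k-1}-t)_+.\tag{4}$$
4. *For every $\varepsilon>0$, $\Pr_A(u_A-\ell_A\le\varepsilon N_k)\le2\varepsilon$.*

*Proof.* For $A\lessdot B$, let $\mathcal F_{AB}$ be the facet $\{\omega_A=\omega_B\}$ of $\mathcal O(P)$. Parametrize it by the common value and the other $M-2$ coordinates. It is then the part of $\mathcal O(P\setminus\{A\})$ where $u_A=\omega_B$. It is also the part of $\mathcal O(P\setminus\{B\})$ where $\ell_B=\omega_A$. Hence, for $k<n$ and bounded measurable $g$,
$$\sum_{|A|=k}\int_{\mathcal O(P\setminus\{A\})}g(u_A)=\sum_{|A|=k}\sum_{B\gtrdot A}\int_{\mathcal F_{AB}}g(\omega_A)=\sum_{|B|=k+1}\int_{\mathcal O(P\setminus\{B\})}g(\ell_B).$$
Within each sum, all terms are equal by symmetry. Let $T_k$ be the coordinate $\omega_A$ of a uniform point of $\mathcal F_{AB}$. Its density is log-concave by (c), and assertion 1 follows.

Taking $g=1$ shows that $N_k\operatorname{vol}\mathcal O(P\setminus\{A\})$ does not depend on $k$. For $k=0$ it equals $\operatorname{vol}\mathcal O(P)$ by (a). Integrating out $\omega_A$ now gives assertion 2. In particular, $\mathbb E_A(u_A-\ell_A)=N_k$, so $\mathbb ET_k=M_k$. Also, $N_kF_k(t)$ is the $\mathbb E_A$-mean length of $[\ell_A,u_A]\cap(-\infty,t]$. This gives (3), and (4) is analogous.

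Assertion 4 is a familiar bound for distributions with increasing failure rate [3]. We may assume $\varepsilon\le1/2$. The function $u_A-\ell_A$ is concave and almost surely positive. By (c), $q(r)=\Pr_A(u_A-\ell_A>rN_k)$ is log-concave, with $q(0)=1$ and $\int_0^\infty q=1$. If $q(\varepsilon)=e^{-\lambda}$, then $q(r)\le e^{-\lambda r/\varepsilon}$ for $r\ge\varepsilon$. Therefore $1\le\varepsilon+\varepsilon/\lambda$, and $1-q(\varepsilon)\le\lambda\le2\varepsilon$. ∎

We think of $T_k$ as the time at which rank $k$ gives way to rank $k+1$.

### 2.3. Width of an interface

Put $\sigma_k=\mathbb E|T_k-M_k|$. Let $c_k(t)=\chi(A,t;A',t)$, where $A,A'$ have rank $k$ and $|A\cup A'|=k+1$. By symmetry, the choice of the pair does not matter. Lemma 1 gives
$$c_k(t)\le\frac{t}{N_k\,k(n-k)},\qquad t\ge0.\tag{5}$$
For large $k$ this is too weak. We improve it by passing from a player to its neighbours, in the spirit of Simon's inequality for ferromagnets [18].

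**Lemma 3.** *With absolute implied constants, $\sigma_k=O(w_k)$ for $0\le k\le n-1$, and*
$$c_k(t)=O(k^{-2.1})\qquad\text{if }1\le k\le\tfrac{n-1}2\text{ and }|t-M_k|\le k^{-0.7}N_k.$$

*Proof.* Duality gives $\sigma_{n-1-k}=\sigma_k$, and $w_{n-1-k}=w_k$. Also $\sigma_0\le2\mathbb ET_0=2w_0$. So assume $1\le k\le(n-1)/2$.

*Step 1.* Put $t=M_k$, $a=1-F_k(t)$, $c=c_k(t)$ and $\Delta=1/k+\sqrt c$. By (2) and (5), $\Delta=O(k^{-3/4})$. We claim that
$$\sigma_k=O(N_k\Delta).\tag{6}$$
Let $|B|=k+1$. By (d) and Lemma 2 with $\varepsilon=1/10$,
$$1/e\le{\Pr}_B(\ell_B\le t)\le1/5+10\Pr(\ell_B\le t).$$
Chebyshev's inequality for the number of $A\lessdot B$ with $\omega_A>t$ then gives
$$\frac1{100}\le\Pr(\ell_B\le t)\le\frac1{(k+1)a}+\frac c{a^2}.$$
Thus $a=O(\Delta)$. Every player of rank $j<k$ lies below some pair $A,A'$ as in the definition of $c_k$, so $1-F_j(t)\le a^2+c$. Summing (4) over the ranks up to $k$, we get
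$$\sigma_k/2=\sum_{j\le k}N_j(1-F_j(t))\le N_ka+M_k(a^2+c)=O\big(N_k\Delta(1+\sqrt k\,\Delta)\big).$$
This proves (6).

*Step 2.* For bounded $k$ the estimate of $c_k$ is trivial, so let $k$ be large. Put $\delta=k^{-0.7}$, $W=\delta N_k$ and $J=[M_k-W,M_k+W]$. By (6), both $\sigma_{k-1}$ and $\sigma_k$ are $O(k^{-0.05}W)$. For $s,t\in J$, formulas (3) and (4) show that $1-F_k(t)$ and $F_{k+1}(s)$ are $O(\delta)$. Hence
$$\chi(A',t;B,s)\le(1-F_k(t))F_{k+1}(s)=O(\delta^2)\qquad(|A'|=k,\ |B|=k+1).\tag{7}$$

For $|A|=k$, let $\mathcal B_A$ be the event that $|\ell_A-M_{k-1}|>W$ or $|u_A-M_k|>W$. By (d), $\Pr_A(\mathcal B_A)=O(k^{-20})$ and $\mathbb E_A(u_A-\ell_A)^2=O(N_k^2)$. Lemma 2(2) and the Cauchy–Schwarz inequality give $\Pr(\mathcal B_A)=O(k^{-10})$.

Let $t\in J$. Outside $\mathcal B_A$ we have $\ell_A<t$ and $u_A-\ell_A=(1+O(\delta))N_k$. Therefore
$$\Pr\big(\omega_A>t\mid(\omega_C)_{C\ne A}\big)=\frac1{N_k}\int_t^{M_k+W}\mathbf 1\{u_A>s\}\,\mathrm ds+O(\delta^2+\mathbf 1_{\mathcal B_A}).\tag{8}$$
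Take the covariance of (8) with $\mathbf 1\{\omega_{A'}>t\}$, whose mean is $O(\delta)$. Lemma 1(2) yields
$$c_k(t)\le2\delta\max_{s\in J}\sum_{B\gtrdot A}\chi(A',t;B,s)+O(\delta^3).$$
The term $B=A\cup A'$ is $O(\delta^2)$ by (7). Each of the other $n-k-1$ terms has $\operatorname{orb}(A',B)=k\binom{n-k}2$, so their sum is $O(k^{-3/2})$ by Lemma 1(1) and (2). Thus $c_k(t)=O(k^{-2.1})$. It follows that $\Delta=O(1/k)$, and (6) gives $\sigma_k=O(w_k)$. ∎

### 2.4. Limit law of an interface

For $k\ge0$, let $\Phi_k$ be the solution on $[0,\infty)$ of
$$\Phi_k'=1-\Phi_k^{\,k+1},\qquad\Phi_k(0)=0.$$
It is a distribution function. Its density $\varphi_k=\Phi_k'$ is positive and continuous, tends to $0$, and satisfies $\varphi_k(0)=1$. For example, $\Phi_0(x)=1-e^{-x}$ and $\Phi_1(x)=\tanh x$.

For $d\in\{2,3,\dots,\infty\}$, let $\Theta_d$ have the distribution function
$$G_d(\xi)=\Phi_{d-1}(1+\xi/d)^d\quad(\xi\ge-d,\ d<\infty),\qquad G_\infty(\xi)=\frac1{1+e^{-\xi}}.$$
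Given $n$ and $k$, put $\Theta^n=(T_k-M_k)/w_k$ and
$$\alpha_n(\xi)=(k+1)\big(1-F_k(M_k+\xi w_k)\big),\qquad\beta_n(\xi)=(n-k)F_{k+1}(M_k+\xi w_k).$$

**Lemma 4.** *Consider a sequence of pairs $(n,k)$ with $n\to\infty$, $1\le k\le(n-1)/2$ and $k+1\to d\in\{2,3,\dots,\infty\}$. Then $\Theta^n\to\Theta_d$ in distribution, and for every real $\xi$,*
$$\alpha_n(\xi)\to\alpha(\xi):=\min\{d,\mathbb E(\Theta_d-\xi)_+\},\qquad\beta_n(\xi)\to\beta(\xi):=\mathbb E(\xi-\Theta_d)_+.$$
*For $\xi>-d$, we have $G_d=(1-\alpha/d)^d$ if $d<\infty$, and $G_\infty=e^{-\alpha}$. In particular, $F_k(N_kx)\to\Phi_k(x)$ for every fixed $k\ge0$ and $x\ge0$.*

*Proof.* By Lemma 3 and (d), the variables $\Theta^n$ have uniformly exponential tails. Pass to a subsequence along which they converge in distribution to some $\Theta$, with distribution function $G$. Then $\mathbb E\Theta=0$. Since $T_k\ge0$, also $\Theta\ge-d$. Define $\alpha$ and $\beta$ using $\Theta$ for now. Fix $\xi>-d$ and a player $B$ of rank $k+1$. Put $t=M_k+\xi w_k$, which is positive for large $n$.

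*Step 1: both $\mathbb E(T_{k-1}-t)_+$ and $\mathbb E(t-T_{k+1})_+$ are $o(w_k)$.* If $d<\infty$, the first is at most $M_{k-1}$. By Lemma 2(4), the second is at most $t\Pr(T_{k+1}\le t)\le2t^2/N_{k+1}$. Both bounds are $o(N_k)$.

If $d=\infty$, then eventually $t-M_{k-1}\ge N_k/2$ and $M_{k+1}-t\ge N_{k+1}/2$. By Lemma 3, (d) and (2), the first quantity is $O(w_ke^{-k/K})$ and the second is $O(k^{3/2}w_ke^{-k/K})$.

By (3) and (4), it follows that $\alpha_n(\xi)\to\alpha(\xi)$ and $\beta_n(\xi)\to\beta(\xi)$. For finite $d$, monotonicity extends these limits to $\xi\le-d$, because $\alpha_n\le d=\alpha(-d)$ and $\beta_n\ge0=\beta(-d)$.

*Step 2: $\Pr(T_k\le t)=\Pr(\ell_B\le t)+o(1)$.* The left side equals $\Pr_B(\ell_B\le t)$. If $d=\infty$, the difference is at most
$$\mathbb E_B\left|\frac{u_B-\ell_B}{N_{k+1}}-1\right|\le\frac{\sigma_k+\sigma_{k+1}}{N_{k+1}}\to0.$$

If $d<\infty$, the difference equals $\operatorname{Cov}(R,\mathbf 1\{\ell_B\le t\})$, where $R=N_{k+1}/(u_B-\ell_B)$. Let $R_\varepsilon=\min(1/\varepsilon,N_{k+1}/u_B)\le R$. When $u_B-\ell_B>\varepsilon N_{k+1}$, we have $1-R_\varepsilon/R=\ell_B/u_B$. Thus Lemma 2 gives
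$$\mathbb E(R-R_\varepsilon)=\mathbb E_B(1-R_\varepsilon/R)\le2\varepsilon+\frac{M_k}{\varepsilon N_{k+1}}=2\varepsilon+o(1).$$
Since $R_\varepsilon=\int_0^{1/\varepsilon}\mathbf 1\{u_B\le N_{k+1}/r\}\,\mathrm dr$, Lemma 1 gives
$$0\le\operatorname{Cov}(R_\varepsilon,\mathbf 1\{\ell_B\le t\})\le\frac1\varepsilon\sup_s\sum_{A\lessdot B\lessdot D}\chi(A,t;D,s)\le\frac{(k+1)(n-k-1)\,t}{\varepsilon N_k\binom{n-k}2}\to0.$$
Letting $\varepsilon\to0$ completes this step.

*Step 3: identification of the limit.* By Lemma 1(2),
$$\Pr(\ell_B\le t)=F_k(t)^{k+1}+O(k^2c_k(t)).$$
The error tends to zero, by (5) if $d<\infty$ and by Lemma 3 if $d=\infty$. Therefore $G=(1-\alpha/d)^d$, respectively $G=e^{-\alpha}$, at the continuity points of $G$ in $(-d,\infty)$. As $\alpha$ is continuous, this holds on the whole interval, and $\alpha'=G-1$ there.

If $d=\infty$, then $G'=G(1-G)$, and $\mathbb E\Theta=0$ forces $G=G_\infty$. If $d<\infty$, the function $s=1-\alpha/d$ satisfies $s'=(1-s^d)/d$ and $s(-d)=0$. Hence $s(\xi)=\Phi_{d-1}(1+\xi/d)$ and $G=G_d$. In both cases the limit does not depend on the subsequence.

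For fixed $k\ge1$ we have $t/N_k\to1+\xi/d$ and $F_k(t)\to s(\xi)$, which gives the last assertion. For $k=0$ it follows from (a), since $\omega_\emptyset$ is the least coordinate. ∎

## 3. Hierarchical Strength

### 3.1. Fixed coalitions

The strength of an outranked player is the probability of a rare event, so convergence in distribution is not enough. We need convergence of densities, including on the boundary of their domain. Fix a nonempty coalition $S\subseteq P_m$, let $n>m$, and put
$$g(x)=\prod_{C\in S}\varphi_{|C|}(x_C),\qquad x\in[0,\infty)^S.$$
In this subsection and the next, constants may depend on $m$.

**Lemma 5.** *The vector $(\omega_C/N_{|C|})_{C\in S}$ has a density of the form*
$$g_n(x)\cdot\mathbf 1\{C\mapsto N_{|C|}x_C\text{ is order-preserving}\},$$
*where the functions $g_n\colon[0,\infty)^S\to[0,\infty)$ have the following properties.*

1. *If $x^n\to x$ in $[0,\infty)^S$, then $g_n(x^n)\to g(x)$.*
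2. *For all large $n$ and all $x$, $g_n(x)\le K\exp(-\max_Cx_C/K)$.*

*Proof.* Since $S$ is a down-set, its coordinates impose only lower bounds on the remaining ones. So the density has the stated form, with
$$g_n(x)=\frac{\prod_{C\in S}N_{|C|}}{\operatorname{vol}\mathcal O(P)}\operatorname{vol}\{\omega'\in\mathcal O(P\setminus S)\mid\omega'_D\ge N_{|C|}x_C\text{ for }C\in S,\ D\notin S,\ C\subset D\}.$$
This function is nonincreasing in each coordinate. By (c), it is log-concave on the whole orthant.

Let $C,D\in S$ be distinct with $|C|\le|D|$. Then $D\setminus C\ne\emptyset$, so $\operatorname{orb}(C,D)\to\infty$. By Lemma 1(1),
$$\chi(C,N_{|C|}x_C;D,N_{|D|}x_D)\le x_C/\operatorname{orb}(C,D)\to0.$$
Lemmas 1(2) and 4 now show that our vector converges in distribution to the law with density $g$.

On a compact box in $(0,\infty)^S$, the order constraints hold automatically for large $n$. Hence the integral of $g_n$ over such a box tends to that of $g$. If $x$ is an interior point, monotonicity places $g_n(x^n)$ between the averages of $g_n$ over small boxes just above and just below $x$. This proves assertion 1 for interior points.

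For an arbitrary $x$, let $z=(\varepsilon,\dots,\varepsilon)$. Monotonicity and log-concavity give, for large $n$,
$$g_n(x^n+z)\le g_n(x^n)\le\frac{g_n(x^n+z)^2}{g_n(x^n+2z)}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. Since $g$ is positive and continuous, assertion 1 follows.

Finally, let $\mathbf e_C$ be the unit vectors, and choose $r$ with $g(r\mathbf e_C)<1/3$ for all $C$. For large $n$ we have $g_n(0)\le2$ and $g_n(r\mathbf e_C)\le g_n(0)/e$. Thus $g_n(x)\le g_n(x_C\mathbf e_C)\le2e^{1-x_C/r}$ for every $C$. ∎

Let $A\in S^*$ have rank $k$. Let $\mathcal R(S,A)$ be the cone of order-preserving maps $y\colon\{C\in S\mid|C|\ge k\}\to[0,\infty)$ such that $y_C\le y_A$ for all $C$. Define
$$\Lambda(S,A)=\int_{\mathcal R(S,A)}\ \prod_{C\in S,\,|C|=k}\varphi_k(y_C)\,\mathrm dy.$$

**Proposition 1.** *Let $S$ be a fixed coalition and let $A\in S^*$ have rank $k$. Then $0<\Lambda(S,A)<\infty$ and, as $n\to\infty$,*
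$$h^n_S(A)\sim\Lambda(S,A)\prod_{C\in S,\,|C|>k}\frac{|C|!}{k!}\,n^{-(|C|-k)}.$$

*Proof.* By (a), $h^n_S(A)$ is the probability that $\omega_C\le\omega_A$ for all $C\in S$. Write it as an integral of the density from Lemma 5. Substitute $x_C=y_CN_k/N_{|C|}$ if $|C|>k$, and $x_C=y_C$ otherwise. The Jacobian is $\prod_{|C|>k}N_k/N_{|C|}$, which is asymptotic to the product in the statement.

The constraints among players of rank at least $k$ become exactly those defining $\mathcal R(S,A)$. Every other constraint reads $N_iy_C\le N_jy_D$ with $i<j$, so it holds for large $n$ whenever $y_D>0$.

By Lemma 5(1) and $\varphi_j(0)=1$, the integrand tends to $\prod_{|C|\le k}\varphi_{|C|}(y_C)$. By Lemma 5(2), it is bounded by $K\exp(-\max_{|C|\le k}y_C/K)$. This bound is integrable, because $y_C\le y_A$ for $|C|>k$. Dominated convergence applies, and the variables of rank below $k$ integrate to $1$. The limit $\Lambda(S,A)$ is positive because maximality of $A$ gives $\mathcal R(S,A)$ a nonempty interior. ∎

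**Example 1.** For $S=\langle3,12\rangle$ and $A=\{3\}$,
$$\Lambda(S,A)=\int_0^\infty\frac1{\cosh^2x}\int_0^x\tanh^2y\,\mathrm dy\,\mathrm dx=\ln2-\frac12.$$
Thus $\theta_n:=h^n_{\langle3,12\rangle}(3)\sim(2\ln2-1)/n$. Of the $48$ linear extensions of $P_3$, four place $12$ before $3$, so $\theta_3=1/12$.

**Example 2.** Let $A,B$ be fixed incomparable players. Appendix A describes a system in which a target bit is encoded twice, as the parity of the inputs in $A$ and as the parity of those in $B$. Information Attribution gives $B$ exactly $h^n_{\langle A,B\rangle}(A)$ bits. If $|A|=1$ and $|B|=b\ge2$, the exponent in Proposition 1 is
$$\sum_{j\ge2}(j-1)\binom bj=(b-2)2^{b-1}+1.$$
So a redundant parity of $2$, $3$ or $4$ inputs receives a share of order $n^{-1}$, $n^{-5}$ or $n^{-17}$, respectively.

### 3.2. Induced random-order values

Let $r_n$ be the law of the ranking which a uniform linear extension of $P_n$ induces on $P_m$. On the players of $P_m$, the map $v\mapsto\psi^n(v^n)$ is the random-order value with weights $r_n$.

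For $f\in\mathcal L(P_m)$, put
$$\mu(C)=\min\{|D|\mid f(D)\ge f(C)\}.$$
This number is nondecreasing along $f$. For each $k\le m$, the players with $\mu(C)=k$ form a block $C_1,\dots,C_b$ of consecutive players, which ends with the last player of rank $k$. Define
$$\Lambda_k(f)=\int_{0<y_1<\dots<y_b}\ \prod_{i:\,|C_i|=k}\varphi_k(y_i)\,\mathrm dy.$$

**Proposition 2.** *For fixed $m$ and every $f\in\mathcal L(P_m)$, the numbers $\Lambda_k(f)$ are positive and finite, and*
$$r_n(f)\sim\prod_{k=0}^m\Lambda_k(f)\prod_{C\in P_m}\frac{|C|!}{\mu(C)!}\,n^{-(|C|-\mu(C))}.$$

*Proof.* Apply Lemma 5 with $S=P_m$ and substitute $x_C=y_CN_{\mu(C)}/N_{|C|}$. The Jacobian is asymptotic to the last product. Within a block, the constraints say that the $y_C$ increase along $f$. The constraints between blocks hold for large $n$ whenever all $y_C$ are positive.

The integrand tends to the product of $\varphi_{|C|}(y_C)$ over the players with $|C|=\mu(C)$. The largest variable in each block belongs to such a player. Hence Lemma 5(2) bounds the integrand by $K\exp(-\max_Cy_C/K)$, and dominated convergence finishes the proof. ∎

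If $f$ lists the players by rank, then $\mu(C)=|C|$ and $\Lambda_k(f)=1/\binom mk!$. So $r_n$ tends to the uniform distribution on such rankings. Let $\gamma$ be the random-order value of this distribution. It splits each dividend $\hat v(S)$ equally among the players of *highest rank* in $S$. This is the sharing rule of Kalai and Samet [10] for the ordered partition into ranks, with equal weights. We have shown that
$$\lim_{n\to\infty}\psi^n_A(v^n)=\gamma_A(v)\qquad\text{for every fixed game }v\text{ on }P_m\text{ and every }A\in P_m.$$

**Example 3.** Let $m=3$. Symmetry forces equal shares in all coalitions except the three of the form $\langle i,jl\rangle$, where $\{i,j,l\}=\{1,2,3\}$. Therefore, for every $n\ge3$,
$$\psi^n_i(v^n)=\gamma_i(v)+\theta_n\hat v\langle i,jl\rangle,\qquad\psi^n_{jl}(v^n)=\gamma_{jl}(v)-\theta_n\hat v\langle i,jl\rangle,$$
and the payoffs of $\emptyset$ and $123$ do not depend on $n$. Together with Example 1, this gives the first-order effect of irrelevant inputs on every system with three relevant ones.

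### 3.3. Consecutive ranks

We now let the players vary with $n$. For $d\ge2$, define
$$\kappa_d=\sum_{j\ge1}\frac1{(j+1/d)(j+2/d)}.$$
These numbers increase from $\kappa_2=4\ln2-2$ to $\kappa_\infty=\pi^2/6$.

**Lemma 6.** *Consider a sequence $(n,k)$ as in Lemma 4, and fix real numbers $\xi,\eta$. Uniformly over incomparable players $A,B$ of ranks $k$ and $k+1$,*
$$\chi(A,M_k+\xi w_k;B,M_k+\eta w_k)=o\Big(\frac1{kn}\Big).$$

*Proof.* Let $r=|A\setminus B|\ge1$, so that $\operatorname{orb}(A,B)=\binom kr\binom{n-k}{r+1}$. We assume throughout that $n$ is large.

Suppose $k\le n/3$. If $r<k$ or $k=1$, the orbit size is at least $k\binom{n-k}2$. If $r=k\ge2$, it is at least $\binom{n-k}3$. In both cases Lemma 1(1) and (2) give $\chi=O(1/(kn^2))$.

Suppose $k>n/3$. Put $\delta=n^{-0.99}$, $W=\delta N_k$ and $J=[M_k-W,M_k+W]$. Let $\bar\chi_j$ be the maximum of $\chi(A,s;B,t)$ over $s,t\in J$ and over incomparable pairs of ranks $k,k+1$ with $|A\triangle B|=n-j$. It suffices to show that $\bar\chi_j=o(n^{-2})$, uniformly in $j$.

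Write $i=k-r$ and $i'=n-k-r-1$, so that $i+i'=j$. Then
$$\operatorname{orb}(A,B)\ge K^{-1}n^{\min(r,i,3)+\min(r+1,i',3)}.$$
If $r\le2$, then $i$ and $i'$ are large and the exponent is at least $3$. If $r\ge3$, the exponent is at least $\min(j,3)$. Lemma 1(1) and (2) therefore give $\bar\chi_j=O(n^{-2.5})$ for $j\ge3$.

It remains to treat the nearly complementary pairs, for which $j\le2$. By Lemma 3, the widths $\sigma_{k-1},\sigma_k,\sigma_{k+1}$ are $O(n^{-0.01}W)$. So the proofs of (7) and (8) apply with the present $\delta$. The same argument gives
$$\Pr\big(\omega_B\le t\mid(\omega_C)_{C\ne B}\big)=\frac1{N_{k+1}}\int_{M_k-W}^t\mathbf 1\{\ell_B\le t'\}\,\mathrm dt'+O(\delta^2)$$
for $t\in J$, outside an event of probability $O(n^{-10})$. As $A$ and $B$ are incomparable, $\omega_A$ and $\omega_B$ are independent given the other coordinates. Combining the two approximations with Lemma 1(2), we obtain
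$$\chi(A,s;B,t)\le4\delta^2\max_{s',t'\in J}\sum_{A'\lessdot B}\ \sum_{B'\gtrdot A}\chi(A',t';B',s')+O(\delta^3).$$
Write $A'=B\setminus\{b\}$ and $B'=A\cup\{b'\}$. If $b,b'$ are distinct elements of $B\setminus A$, then $|A'\triangle B'|=n-j-2$. There are only $O(n)$ other terms, and each is $O(\delta^2)$ by (7). Hence
$$\bar\chi_j=O\big(n^{0.02}\bar\chi_{j+2}+n^{-2.96}\big),\qquad j\le2.$$
Applying this at most twice gives $\bar\chi_j=O(n^{-2.46})$. ∎

**Proposition 3.** *Let $A,B$ be incomparable players of ranks $k$ and $k+1$, and put $d=\min(k+1,n-k)$. As $n\to\infty$, uniformly in $1\le k\le n-2$ and in $A,B$,*
$$h^n_{\langle A,B\rangle}(A)=\frac{\kappa_d+o(1)}{(k+1)(n-k)}.$$

*Proof.* The left side is $\Pr(\omega_B<\omega_A)$. By duality we may assume $k\le(n-1)/2$. By passing to subsequences, it suffices to consider sequences as in Lemma 4, with arbitrary choices of $A$ and $B$. We write $d$ for the limit of $k+1$.

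Let $\nu_n$ be $(k+1)(n-k)$ times the law of $\big((\omega_A-M_k)/w_k,\ (\omega_B-M_k)/w_k\big)$. We have to show that $\nu_n\{(\xi,\eta)\mid\eta<\xi\}\to\kappa_d$. By definition,
$$\nu_n\big((\xi,\infty)\times(-\infty,\eta]\big)=\alpha_n(\xi)\beta_n(\eta)-(k+1)(n-k)\chi,\tag{9}$$
where $\chi$ is the covariance in Lemma 6. By Lemmas 4 and 6, this tends to $\alpha(\xi)\beta(\eta)$. So $\nu_n$ converges on bounded rectangles to the absolutely continuous measure $(-\mathrm d\alpha)\otimes\mathrm d\beta$. It therefore converges on each triangle $\{-L<\eta<\xi\le L\}$, where $L$ is a positive integer.

The rest of the half-plane $\{\eta<\xi\}$ is covered by the quadrants $(j,\infty)\times(-\infty,j+1]$ with integers $|j|\ge L$. Since $\chi\ge0$, formulas (9), (3) and (4) bound the mass of such a quadrant by
$$\mathbb E(\Theta^n-j)_+\cdot\mathbb E(j+1-\Theta^n)_+=O\big(|j|e^{-|j|/K}\big).$$
This estimate is uniform in $n$ by Lemma 3 and (d), and it is summable in $j$. Letting $L\to\infty$, we get
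$$\nu_n\{\eta<\xi\}\to\int\alpha\,\mathrm d\beta=\int_{-d}^\infty\alpha(\eta)G_d(\eta)\,\mathrm d\eta.$$
If $d<\infty$, the substitution $s=1-\alpha/d$ turns this integral into
$$d^2\int_0^1\frac{(1-s)s^d}{1-s^d}\,\mathrm ds=\sum_{j\ge1}\frac{d^2}{(jd+1)(jd+2)}=\kappa_d.$$
If $d=\infty$, the substitution $s=G_\infty$ gives $\int_0^1\frac{-\ln s}{1-s}\,\mathrm ds=\pi^2/6$. ∎

Call $A\in S^*$ *outranked* in $S$ if $S$ contains a player of higher rank. The next result places no restriction on the coalition.

**Proposition 4.** *The maximum of $h^n_S(A)$ over all coalitions $S\subseteq P_n$ and all outranked players $A\in S^*$ is $(2\ln2-1+o(1))/n$.*

*Proof.* Example 1 gives the lower bound. If $A$ is outranked and has rank $k$, then $S$ contains a player $B$ of rank $k+1$. This player is incomparable with $A$, and $h^n_S(A)\le h^n_{\langle A,B\rangle}(A)$. By Proposition 3,
$$n\,h^n_S(A)\le(1+o(1))\,\frac{\kappa_d}d\cdot\frac n{n+1-d},\qquad 2\le d\le\frac{n+1}2.$$
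The ratio $\kappa_d/d=\sum_{j\ge1}(j^2d+3j+2/d)^{-1}$ decreases for $d\ge2$, from $2\ln2-1$ to $0$. Hence the right side is at most $2\ln2-1+o(1)$ if $d\le\sqrt n$, and it is $o(1)$ otherwise. ∎

### 3.4. Related results

The priority and proportional values in [12] give each maximal player of a fixed coalition a share which does not depend on $n$. They are therefore unaffected by irrelevant inputs, but they can give negative payoffs in monotone games. The hierarchical value is positive and does depend on irrelevant inputs. Its limit $\gamma$ is positive and unaffected by them.

Correlation inequalities and convex geometry have long been used to study the probability that one element precedes another in a random linear extension; see Shepp [17] and the survey of Chan and Pak [6]. Aires and Kahn [1] work with the same intervals $[\ell_A,u_A]$ and with log-concavity. They find nearly balanced pairs in broad classes of posets. Our results concern prescribed, very unbalanced comparisons, and they rely on the symmetry of the boolean algebra.

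## 4. Conclusions

We have found the asymptotics of every hierarchical strength in a fixed coalition (Proposition 1) and of every weight in the induced random-order value (Proposition 2). As irrelevant inputs are added to a fixed system, Information Attribution tends to the value which gives each dividend to the players of highest rank. For two players of consecutive ranks, the asymptotics hold throughout the boolean algebra (Proposition 3), and they determine the largest share of an outranked player (Proposition 4).

Two questions remain open. For growing ranks which differ by two or more, we have only the upper bound that follows from Proposition 3. For four or more relevant inputs, we have not determined the rate of convergence to $\gamma$, because players of equal rank need not be symmetric in a coalition.

## Appendix A. Information games

Let $p$ be the distribution of $(X_1,\dots,X_n,Y)$ on finite state spaces. For a nonempty coalition $S$, let $\mathbb P_S(p)$ be the set of distributions which have the same marginals as $p$ on $X=(X_1,\dots,X_n)$ and on $(X_A,Y)$ for every $A\in S$. The worth $v_p(S)$ in [2, 12] is the mutual information under the maximum-entropy member of $\mathbb P_S(p)$. Since the marginals of $X$ and $Y$ are fixed,
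$$v_p(S)=\min_{q\in\mathbb P_S(p)}I_q(X;Y).$$

*Irrelevant inputs.* Let $p$ have $m$ inputs, and let $p'=p\otimes p''$, where $p''$ is any distribution of $X_{m+1},\dots,X_n$. Marginalizing a member of $\mathbb P_S(p')$ gives a member of $\mathbb P_{S\cap P_m}(p)$ with no larger mutual information. Conversely, let $q\in\mathbb P_{S\cap P_m}(p)$. Then $q\otimes p''\in\mathbb P_S(p')$, because $A\in S$ implies $A\cap\{1,\dots,m\}\in S$, and the mutual information is unchanged. Hence $v_{p'}(S)=v_p(S\cap P_m)$.

*A bit encoded twice.* Let $A,B\in P_m$ be incomparable. Let $X$ be uniform on the vectors $x\in\mathbb F_2^m$ with $\sum_{i\in A}x_i=\sum_{i\in B}x_i$, and let $Y$ be this common sum. It is a fair bit. If $A\in S$ or $B\in S$, then $X$ determines $Y$ under every $q\in\mathbb P_S(p)$, so $v_p(S)=1$.

The two parities are the only linear forms which equal $Y$ on the support of $X$. Thus $Y$ is independent of $X_C$ whenever $C$ contains neither $A$ nor $B$. If $A,B\notin S$, the product $p_Xp_Y$ therefore belongs to $\mathbb P_S(p)$, and $v_p(S)=0$. Consequently,
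$$v_p=u_{\langle A\rangle}+u_{\langle B\rangle}-u_{\langle A,B\rangle},\qquad\psi^n_B(v_p^n)=1-h^n_{\langle A,B\rangle}(B)=h^n_{\langle A,B\rangle}(A).$$
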